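\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathrm{rms}}}

\begin{document}

\title{One Gradient at a Time: A Short Convergence Proof for Heterogeneous Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), clients differ in how much they compute and in how often their uploads arrive. Training then follows a reweighted surrogate of the intended objective. Weng, Ren, Xiao, and Skoglund gave an $\mathcal{O}(1/\sqrt R)$ stationarity guarantee for this surrogate after $R$ rounds, for non-convex losses and general local solvers, and deduced the convergence of their sampling rule \texttt{FedACS}. Their argument takes six lemmas. We give a proof in two short steps under the same assumptions. First, an induction with the triangle inequality bounds all stochastic gradients of a round in terms of the gradient at its start. Second, the progress of a round is bounded by an expression that is linear in the random aggregation weights, so only their means are needed. We recover the published inequalities, with their constants, for small learning rates up to the tuned one of order $1/\sqrt R$. Quadratic examples show that those constants can fail beyond this range. The same proof gives a corrected bound for every $R$.
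\end{abstract}

\section{Introduction}
\subsection{Backgrounds}
In each round of FL, a server samples some clients, lets them train locally, and adds up the updates that reach it. A client with more local steps or a better link has more influence on the result. When clients hold different data, this changes the function being minimized.

Weng et al.\ \cite{weng} quantify this effect. Their main result \cite[Theorem 1]{weng} bounds the average squared gradient of a surrogate objective. From it and its proof they derive a bound for the true objective \cite[Theorem 2]{weng} and the convergence of \texttt{FedACS} \cite[Theorem 4]{weng}. This paper gives a short, self-contained route to all three.

\subsection{Related Works}
\subsubsection{System Heterogeneity}
Wang et al.\ \cite{fednova} described local solvers by accumulation vectors, identified the surrogate objective, and bounded its bias by a chi-square divergence. The analysis in \cite{weng} extends this framework to unreliable links. It expands the first-order term by polarization and splits the second-order term into noise, drift, and gradient parts. It then solves an inequality for the accumulated squared drift and recombines the pieces.

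\subsubsection{Client Drift}
Standard proofs carry the mean squared distance between local and global models as a separate error term. It is estimated by a recursion in \cite{scaffold}, by induction in \cite{morishita}, and without recursion in the simplified analysis of \cite{fedshuffle}. The recent treatment in \cite{abc}, which allows a more general noise model, uses seven lemmas to reach its one-round inequality.

Drift is easy to handle if all stochastic gradients have uniformly bounded second moments \cite{yu,li}, but that hypothesis excludes even quadratics. We observe that \emph{within one round} such a bound holds automatically. The closest idea we know is that of Bertsekas and Tsitsiklis \cite{bt}, who treat a cycle of the deterministic incremental gradient method as one gradient step with an error proportional to the step size. Our Lemma~\ref{lem:local} is a mean-square estimate of this kind.

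\subsubsection{Client Sampling}
Fraboni et al.\ \cite{fraboni} represent sampling by random aggregation weights, as we do, and track their variances and covariances. Second-moment calculations of this type also appear in \cite{scaffold,fedshuffle,abc}. They yield a speedup in the number of sampled clients. No such speedup is claimed in \cite{weng} or here, and our proof needs no such calculation.

\subsection{Our Contributions}
\begin{itemize}
\item \textit{A Two-Step Proof:} We reduce a round to an estimate for a single stochastic gradient, and prove that estimate by induction. There is no polarization, no decomposition of the aggregated update, and no accumulated drift term. The whole proof of the main theorem is inequality \eqref{eq:path} and Appendices~\ref{app:local}--\ref{app:main}. It ends with the usual telescoping sum for stochastic gradient descent (SGD) \cite{gl}.
\item \textit{One Argument for All Settings:} The proof covers static systems, \texttt{FedACS} in time-varying systems, momentum and proximal solvers, and correlated links.
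\item \textit{Validity of the Published Constants:} We prove the inequalities of \cite{weng} under an explicit smallness condition on the learning rate. We show that this condition must depend on $R$, and give a corrected bound for which it need not.
\end{itemize}

\section{System Model}\label{sec:model}
We use the model of \cite{weng}. There are $M$ clients with objectives $F_m:\mathbb{R}^d\to\mathbb{R}$. The target is $F=\sum_m\omega_mF_m$, where the $\omega_m$ are positive and sum to one. Starting from a fixed $X_0$, round $r$ turns $X_{r-1}$ into $X_r$ with learning rate $\eta>0$. The parameters below may follow any deterministic schedule, and we show the index $r$ only when needed. The system is \emph{static} if they do not depend on $r$.

\subsubsection*{Client Sampling}
The server makes $K$ draws with replacement from a positive probability vector $(p_m)$. Client $m$ is drawn $N_m$ times.

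\subsubsection*{Generalized Local Update}
Client $m$ computes $g_{m,t}=\nabla F_m(Y_{m,t}\,|\,\xi_{m,t})$ for $t=1,\dots,T_m$, each with a fresh sample $\xi_{m,t}$. Its update is $-\eta\sum_ta_{m,t}g_{m,t}$, where the accumulation vector $a_m$ is non-negative and non-zero. Put $A=\max_m\|a_m\|_1$. The local iterates have the form
\begin{equation}\label{eq:solver}
Y_{m,t}=X_{r-1}-\eta\sum_{j<t}b_{m,t,j}\,g_{m,j},\quad \sum_{j<t}|b_{m,t,j}|\le A,
\end{equation}
with deterministic coefficients. The algorithm and proofs in \cite{weng} use $b_{m,t,j}=a_{m,j}$. Momentum and proximal SGD also satisfy \eqref{eq:solver}. For them $b_{m,t,j}=c_{t-j}$ and $a_{m,j}=c_{T_m+1-j}$, where $c_k=(1-\rho^k)/(1-\rho)$ for momentum $\rho\in[0,1)$, and $c_k=(1-\eta\mu)^{k-1}$ for proximal parameter $\mu\in[0,1/\eta]$. As in \cite{li}, we define $g_{m,t}$ for every client, whether or not it is drawn.

\subsubsection*{Unreliable Communication}
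The indicator $Z_m$ of a successful upload has mean $1-q_m>0$. The draws, the link vector $(Z_m)$, and the data samples are independent of one another and of the past.

\subsubsection*{Anonymous Aggregation}
With $W_m=N_mZ_m/K$, the server sets
\begin{equation}\label{eq:update}
X_r=X_{r-1}-\eta\sum_{m,t}W_m\,a_{m,t}\,g_{m,t}.
\end{equation}
Thus $W_m\ge0$, $\sum_mW_m\le1$, and $\E W_m=p_m(1-q_m)$. Define $\tau>0$ and a probability vector $\Omega$ by
\begin{equation}\label{eq:Omega}
\tau\,\Omega_m=p_m(1-q_m)\|a_m\|_1 .
\end{equation}
The \emph{surrogate objective} is $\tilde F=\sum_m\Omega_mF_m$. In the notation of \cite{weng}, $T_{\mathrm{eff}}=\tau/\sum_mp_m(1-q_m)$ and $\eta_{\mathrm{eff}}T_{\mathrm{eff}}=\eta\tau$. Note that $\tau\le T_{\mathrm{eff}}\le A$.

\begin{assumption}[Gradient Noise]\label{as:noise}
For all $m$ and $x$, the noise $\nabla F_m(x|\xi)-\nabla F_m(x)$ has mean zero and second moment at most $\sigma^2$, where $\sigma>0$.
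\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla F_m$ is $L$-Lipschitz, and each $F_m$ is at least $F^\star$.
\end{assumption}
\begin{assumption}[Bounded Dissimilarity]\label{as:dis}
There are $\beta\ge1$ and $\kappa\ge0$ such that, for all $x$,
\[
\sum_m\Omega_m\|\nabla F_m(x)\|^2\le\beta^2\|\nabla\tilde F(x)\|^2+\kappa^2 .
\]
\end{assumption}
These are the assumptions of \cite{weng}, except that the last is imposed there for every weight vector.

\section{Phenomenon of Interest}\label{sec:phen}
This section recalls the bounds to be proved and shows what ``sufficiently small $\eta$'' has to mean in them. As in \cite{weng}, convergence is measured by
\[
Q_R(f)=\frac1R\sum_{r=1}^R\|\nabla f(X_{r-1})\|^2 .
\]
Let $\Gamma=\tilde F(X_0)-\tilde F^\star$, where $\tilde F^\star$ is any lower bound on $\tilde F$, such as $\inf\tilde F$ or $F^\star$. For a static system and sufficiently small $\eta$, \cite[Theorem 1]{weng} states\footnote{The statement there has $X_R$ in place of $X_0$. We follow its proof, which has $X_0$.}
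\begin{equation}\label{eq:P1}
\E Q_R(\tilde F)\le\frac{4\Gamma}{\eta\tau R}+\eta\tau\frac{\kappa^2}{\beta^2}+\frac{2\eta LA^2}{T_{\mathrm{eff}}}\sigma^2 .
\end{equation}
For \texttt{FedACS}, where $\tilde F=F$, \cite[Theorem 4]{weng} states
\begin{equation}\label{eq:P4}
\E Q_R(F)\le\frac{4B\Gamma}{\eta R}+\eta\bar C\frac{\kappa^2}{\beta^2}+2\eta L\bar D\sigma^2 .
\end{equation}
Here $B=\max_{r\le R}1/\tau_r$, and $\bar C$ and $\bar D$ are the averages over rounds of $\sum_mp_m(1-q_m)$ and $A^2/T_{\mathrm{eff}}$. Both theorems conclude that $\eta\propto1/\sqrt R$ gives the rate $\mathcal{O}(1/\sqrt R)$.

\begin{example}[The Dissimilarity Term]\label{ex:static}
Let $d=K=1$, $M=2$, $p_m=\omega_m=\frac12$, and $q_m=0$. In round $r$, each client takes one step with coefficient $A_r$. Let $F_{1,2}(x)=(Lx\mp\kappa)^2/(2L)$, with gradient noise uniform on $\{\pm\sigma\}$. Then $\tilde F=F$, the sampling agrees with \texttt{FedACS}, and Assumption~\ref{as:dis} holds with $\beta=1$ for every weight vector. The sequence $u_r=\E|\nabla F(X_r)|^2$ satisfies
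\begin{equation}\label{eq:rec}
u_r=(1-\eta LA_r)^2u_{r-1}+(\eta LA_r)^2(\kappa^2+\sigma^2).
\end{equation}
Take $A_r=1$, $L=4$, $\kappa=3$, $\sigma=1$, and $\eta<\frac14$. The fixed point of \eqref{eq:rec} exceeds $20\eta$, so $u_r\ge20\eta(1-(1-4\eta)^r)$ and $\E Q_R(F)\ge20\eta-5/R$. The right sides of \eqref{eq:P1} and \eqref{eq:P4} equal $4\Gamma/(\eta R)+17\eta$. Both bounds therefore fail once $3\eta^2R>4\Gamma+5\eta$.
\end{example}

\begin{example}[The Noise Term in a Dynamic System]\label{ex:dynamic}
In \eqref{eq:rec}, take $\kappa=0$. Let $A_r=20$ when $20$ divides $r$, and $A_r=1$ otherwise. Over one period, $\sum A_r=39$ and $\sum A_r^2=419$. Hence
\[
u_{r+20}=\bigl(1-78\eta L+\mathcal{O}(\eta^2)\bigr)u_r+419(\eta L\sigma)^2+\mathcal{O}(\eta^3),
\]
with coefficients that depend on $r$ only modulo $20$. As $R\to\infty$, $\E Q_R(F)$ tends to $\frac{419}{78}\eta L\sigma^2+\mathcal{O}(\eta^2)$, while the right side of \eqref{eq:P4} tends to $3.9\,\eta L\sigma^2$. Since $\frac{419}{78}>5$, \eqref{eq:P4} fails for each small fixed $\eta$ and large $R$.
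\end{example}

So \eqref{eq:P1} and \eqref{eq:P4} can hold in general only if $\eta^2R$ is restricted. We prove them under such a restriction, as consequences of a bound that holds for every $R$.

\section{A Short Unified Analysis for General Heterogeneous FL}
\subsection{Reduction to a Single Gradient}
Fix a round $r$ and write
\[
x=X_{r-1},\qquad v=\nabla\tilde F(x),\qquad \delta=\eta LA .
\]
The coefficients $W_ma_{m,t}$ in \eqref{eq:update} are non-negative and sum to at most $A$. By Cauchy--Schwarz,
\[
\|X_r-x\|^2\le\eta^2A\sum_{m,t}W_ma_{m,t}\|g_{m,t}\|^2 .
\]
Insert this into the smoothness inequality $\tilde F(X_r)-\tilde F(x)\le\langle v,X_r-x\rangle+\frac L2\|X_r-x\|^2$. For every outcome of the round,
\begin{multline}\label{eq:path}
\tilde F(X_r)-\tilde F(x)\\
\le\eta\sum_{m,t}W_ma_{m,t}\Bigl[-\langle v,g_{m,t}\rangle+\frac\delta2\|g_{m,t}\|^2\Bigr].
\end{multline}
The right side is linear in the weights $W_m$, and each bracket involves one gradient. It remains to estimate the mean and the size of that gradient.

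\subsection{Non-Convex Convergence Analysis}
Let $\E_r$ denote expectation given the history before round $r$. We use the norm $\rms{U}=(\E_r\|U\|^2)^{1/2}$ and put
\[
V_m=\bigl(\|\nabla F_m(x)\|^2+\sigma^2\bigr)^{1/2}.
\]

\begin{lemma}[Local Gradients]\label{lem:local}
Under Assumptions \ref{as:noise} and \ref{as:smooth}, if $\delta\le\frac16$, then for all $m$ and $t$,
\[
\rms{g_{m,t}}\le\tfrac65V_m,\qquad\|\E_rg_{m,t}-\nabla F_m(x)\|\le\tfrac65\delta V_m .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{lemma}[Descent in One Round]\label{lem:descent}
Under the same conditions,
\[
\E_r\tilde F(X_r)-\tilde F(x)\le\eta\tau\Bigl(-\frac34\|v\|^2+\delta\sum_m\Omega_mV_m^2\Bigr).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:descent}.
\end{proof}

Summing over rounds gives the main theorem. Define
\[
H=\frac BR\sum_{r=1}^R\tau_rA_r .
\]
In a static system, $B=1/\tau$ and $H=A$.

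\begin{theorem}[Surrogate Objective]\label{thm:main}
Let Assumptions \ref{as:noise}--\ref{as:dis} hold, let $\Omega$ be the same in all rounds, and let $\eta\le1/(6\beta^2LA_r)$ for all $r\le R$. Then
\begin{equation}\label{eq:main}
\E Q_R(\tilde F)\le\frac{2B\Gamma}{\eta R}+2\eta LH(\kappa^2+\sigma^2).
\end{equation}
In particular, for a static system, $\eta=c/\sqrt R$ gives $\E Q_R(\tilde F)=\mathcal{O}(1/\sqrt R)$ for every $c>0$. Moreover, \eqref{eq:P1} holds whenever, in addition,
\begin{equation}\label{eq:range}
\eta\le\eta_R:=\sqrt{\frac{B\Gamma}{LH(\kappa^2+\sigma^2)R}} .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Strength of the Bound]
The value $\eta_R$ minimizes the right side of \eqref{eq:main}, so \eqref{eq:range} includes the tuned learning rate. By Example~\ref{ex:static}, its order $\sqrt{\Gamma/R}$ cannot be improved. In a static system, the first term of \eqref{eq:main} is half that of \eqref{eq:P1}, and the noise term is no larger because $T_{\mathrm{eff}}\le A$. Only the coefficient of $\kappa^2$ has to be replaced. For constant $A_r=A$, the limit of \eqref{eq:rec} is at least $\frac12\eta LA(\kappa^2+\sigma^2)$. Hence the last term of \eqref{eq:main} is attained up to a factor of four.
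\end{remark}

The passage to the true objective uses the chi-square argument of \cite{fednova,weng}, which we include for completeness. Let $\chi\ge0$ be given by $\chi^2=\sum_m(\omega_m-\Omega_m)^2/\Omega_m$.

\begin{theorem}[True Objective]\label{thm:true}
In the setting of Theorem~\ref{thm:main}, every run satisfies
\begin{equation}\label{eq:true}
\sqrt{Q_R(F)}\le\chi\kappa+(1+\chi\beta)\sqrt{Q_R(\tilde F)} .
\end{equation}
For a fixed static system and $\eta\propto1/\sqrt R$, it follows that
\[
\limsup_{R\to\infty}\E Q_R(F)\le\chi^2\kappa^2,
\]
and that $\Pr\{Q_R(F)>\chi^2\kappa^2+\varepsilon\}\to0$ for each $\varepsilon>0$. If $\nabla F$ is replaced in $Q_R(F)$ by a fresh estimate $\sum_m\omega_m\nabla F_m(\cdot|\xi_m)$, the bound on the limit superior becomes $\chi^2\kappa^2+\sigma^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:true}.
\end{proof}

The threshold for $\eta$ in Theorem~\ref{thm:main} involves $\beta$. The one in the proof of \cite[Theorem 1]{weng} does not, but it comes from replacing $-\frac12\|v\|^2$ by $-\frac{\beta^2}2\|v\|^2$ in an upper bound, which is valid only for $\beta=1$. Lemma~\ref{lem:descent} does give a threshold free of both $\beta$ and $\kappa$. We use a device of Khaled and Richt\'arik \cite{kr}, which is also applied to FL in \cite{abc}.

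\begin{corollary}[Without Bounded Dissimilarity]\label{cor:free}
Consider a static system under Assumptions \ref{as:noise} and \ref{as:smooth} only, and take $\tilde F^\star=F^\star$. If $\eta LA\le\min\{1/6,1/\sqrt{5R}\}$, then
\[
\E Q_R(\tilde F)\le\frac{2\Gamma}{\eta\tau R}+2\eta LA\sigma^2 ,
\]
which implies \eqref{eq:P1}.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

\section{\texttt{FedACS}: Convergence in Dynamic Systems}
\subsection{Sampling Rule}
\texttt{FedACS} \cite{weng} offsets both kinds of heterogeneity by choosing, in each round,
\begin{equation}\label{eq:acs}
p_m^{(r)}\propto\frac{\omega_m}{(1-q_m^{(r)})\|a_m^{(r)}\|_1}.
\end{equation}
By \eqref{eq:Omega}, this makes $\Omega=\omega$ and $\tilde F=F$, however the links and solvers vary.

\subsection{Convergence Analysis}
\begin{theorem}[\texttt{FedACS}]\label{thm:acs}
Let Assumptions \ref{as:noise}--\ref{as:dis} hold, let clients be sampled by \eqref{eq:acs}, and let $\eta\le1/(6\beta^2LA_r)$ for all $r\le R$. Then
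\[
\E Q_R(F)\le\frac{2B\Gamma}{\eta R}+2\eta LH(\kappa^2+\sigma^2),
\]
and \eqref{eq:P4} holds under \eqref{eq:range}. If $A_r$ and $1/\tau_r$ are bounded, then $\eta=c/\sqrt R$ gives $\E Q_R(F)=\mathcal{O}(1/\sqrt R)$ for every $c>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:acs}.
\end{proof}

In Example~\ref{ex:dynamic}, $H\to419/20$. For small $\eta$ and $R\to\infty$, the bound is therefore within a factor of eight of the true value.

\section{Conclusion}
The convergence theory of \cite{weng} follows from two facts. Local gradients change little within a round, and the progress of a round has a bound that is linear in the aggregation weights. Together they give the $\mathcal{O}(1/\sqrt R)$ rates, the bias bound $\chi^2\kappa^2$, and the published inequalities for suitably small learning rates. They also give corrected constants for longer training, where the published ones can fail. A speedup in $K$ would require the second-moment information that \eqref{eq:path} discards.

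\appendices
\section{Proof of Lemma \ref{lem:local}}\label{app:local}
Fix $m$, and assume the first bound for all $j<t$. For $t=1$ this assumes nothing. Put $e=\nabla F_m(Y_{m,t})-\nabla F_m(x)$. Assumption~\ref{as:smooth}, \eqref{eq:solver}, and the triangle inequality give
\[
\rms{e}\le\eta L\sum_{j<t}|b_{m,t,j}|\,\rms{g_{m,j}}\le\tfrac65\delta V_m\le\tfrac15V_m .
\]
The vector $g_{m,t}-e$ is $\nabla F_m(x)$ plus the gradient noise at $Y_{m,t}$. By Assumption~\ref{as:noise}, it has mean $\nabla F_m(x)$ and satisfies $\rms{g_{m,t}-e}\le V_m$. Adding $e$ changes both the norm and the mean by at most $\rms e$. This proves both bounds for $t$. \hfill$\square$

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}
By Lemma~\ref{lem:local}, the bracket in \eqref{eq:path} has conditional mean at most
\begin{align*}
&-\langle v,\nabla F_m(x)\rangle+\tfrac65\delta V_m\|v\|+\tfrac{18}{25}\delta V_m^2\\
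&\qquad\le-\langle v,\nabla F_m(x)\rangle+\tfrac14\|v\|^2+\delta V_m^2 .
\end{align*}
Here we used $yz\le y^2+z^2/4$ and $\frac{36}{25}\delta+\frac{18}{25}\le1$. The bracket is independent of $W_m$, and $\sum_ta_{m,t}\E_rW_m=\tau\Omega_m$ by \eqref{eq:Omega}. Take $\E_r$ in \eqref{eq:path} and use $\sum_m\Omega_m\nabla F_m(x)=v$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We have $\delta\le\delta\beta^2\le\frac16$ in every round. Lemma~\ref{lem:descent} and Assumption~\ref{as:dis} therefore give
\begin{align*}
\frac{\eta\tau_r}2\|\nabla\tilde F(X_{r-1})\|^2\le{}&\tilde F(X_{r-1})-\E_r\tilde F(X_r)\\
&+\eta^2L\tau_rA_r(\kappa^2+\sigma^2).
\end{align*}
Since $\tilde F\ge\tilde F^\star$, this also shows inductively that each $\E\tilde F(X_r)$ is finite. Use $\tau_r\ge1/B$ on the left, take expectations, and sum over $r$:
\[
\frac{\eta R}{2B}\,\E Q_R(\tilde F)\le\Gamma+\eta^2L(\kappa^2+\sigma^2)\sum_{r=1}^R\tau_rA_r .
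\]
This is \eqref{eq:main}. The rate follows because $\eta=c/\sqrt R$ is admissible for all large $R$. Under \eqref{eq:range}, the second term of \eqref{eq:main} is at most the first, so
\begin{equation}\label{eq:first}
\E Q_R(\tilde F)\le\frac{4B\Gamma}{\eta R}.
\end{equation}
In a static system, the right side is the first term of \eqref{eq:P1}, and the other terms of \eqref{eq:P1} are non-negative. \hfill$\square$

\section{Proof of Theorem \ref{thm:true}}\label{app:true}
At every point, Cauchy--Schwarz and Assumption~\ref{as:dis} give
\begin{align*}
\|\nabla F-\nabla\tilde F\|&=\Bigl\|\sum_m(\omega_m-\Omega_m)\nabla F_m\Bigr\|\\
&\le\chi\Bigl(\sum_m\Omega_m\|\nabla F_m\|^2\Bigr)^{1/2}\\
&\le\chi\bigl(\beta\|\nabla\tilde F\|+\kappa\bigr).
\end{align*}
Thus $\|\nabla F\|\le\chi\kappa+(1+\chi\beta)\|\nabla\tilde F\|$, and the triangle inequality in $\mathbb{R}^R$ yields \eqref{eq:true}. By Theorem~\ref{thm:main}, the last term of \eqref{eq:true} tends to zero in mean square, and hence in probability. This gives both limits. Finally, the error of the fresh estimate has mean zero and, by Jensen's inequality, second moment at most $\sigma^2$. It adds at most $\sigma^2$ to each expected squared norm. \hfill$\square$

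\section{Proof of Corollary \ref{cor:free}}\label{app:free}
A gradient step of size $1/L$ lowers $F_m$ by at least $\|\nabla F_m\|^2/(2L)$, so $\|\nabla F_m\|^2\le2L(F_m-F^\star)$. Let $\Gamma_r=\E\tilde F(X_r)-F^\star$. Since $\eta\tau L\le\delta$, Lemma~\ref{lem:descent} gives
\[
\tfrac34\eta\tau\,\E\|\nabla\tilde F(X_{r-1})\|^2\le(1+2\delta^2)\Gamma_{r-1}-\Gamma_r+\eta\tau\delta\sigma^2 .
\]
Multiply by $(1+2\delta^2)^{-r}$, which lies in $[e^{-2/5},1]\subset[\frac23,1]$, and sum over $r\le R$. The result is $\frac12\eta\tau R\,\E Q_R(\tilde F)\le\Gamma+R\eta\tau\delta\sigma^2$. \hfill$\square$

\section{Proof of Theorem \ref{thm:acs}}\label{app:acs}
Since $\Omega=\omega$ in every round, \eqref{eq:main} applies with $\tilde F=F$. Under \eqref{eq:range} so does \eqref{eq:first}, whose right side is the first term of \eqref{eq:P4}. If $A_r$ and $1/\tau_r$ are bounded, then so are $B$ and $H\le B\max_rA_r^2$, which gives the rate. \hfill$\square$

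\end{document}
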